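# Risk Bounds for Bounded Losses That Hold for Every Algorithm and Are Tight When Cross-Validation Is Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds rest on a hypothesis that cannot be checked from the training set. Hold-out bounds need no such hypothesis, but spend of order $1/\varepsilon^2$ points to reach accuracy $\varepsilon$. We give a bound for i.i.d. data and losses in $[0,1]$ that has neither drawback. It deletes $k$ training points one at a time, favouring those that leave-one-out cross-validation predicts well, and outputs a random choice among the $k$ resulting models. For every learning algorithm, with probability $1-\delta$, the risk of this predictor exceeds its cross-validation estimate by at most $2\log(1/\delta)/k$.

If leave-one-out has mean error at most $\varepsilon$ at the sample sizes visited, for whatever reason, then $k$ of order $1/\varepsilon$ makes the bound tight to $O(\varepsilon\log(e/\delta))$ with probability 0.9. No black-box method improves on the rate $\log(1/\delta)/k$.

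For deterministic algorithms, $\sqrt m$ unlabelled inputs turn the bound into a confidence interval for the model trained on all $m$ points. The interval is always valid. Under hypothesis stability $\beta$, which need not be known, its length is $O(\sqrt{\beta+1/m}\,\log(\log(m)/\delta))$ with probability 0.9. For ReLU networks with a Lipschitz loss, we also bound the generalization error from two runs of SGD, without any smoothness condition.

## 1 Introduction

Zhang et al. (2017) showed that one network and one training procedure can generalize on real labels and fail on random ones. A useful bound must therefore depend on the data, and Chatterjee & Zielinski (2022) asked which property of a dataset is responsible. The paper *Data-Dependent Generalization Bounds for Neural Networks with ReLU* (Anonymous) proposes an answer through *almost sure (a.s.) support stability*, which it relates to the gradients and curvature met by SGD.

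That answer shares a difficulty with other stability bounds. Its hypothesis concerns almost every training set, and we see only one. Kim & Barber (2023) proved that black-box tests have little power to establish stability unless they are given far more data than the algorithm uses. Nor does local smoothness settle the matter for ReLU networks. The constant in Lemma 4.2 of Anonymous involves the reciprocal of the radius on which the network is smooth, and this radius may shrink as the sample grows.

Leave-one-out cross-validation has the same difficulty. It is often very accurate, but its known error bars assume stability. One can hold out $k$ points instead, at the price of an error of order $k^{-1/2}$. We therefore ask: *is there a bound that is valid for every algorithm, and is as accurate as cross-validation whenever cross-validation works?*

We show that there is, provided the loss is bounded and the algorithm can be rerun on subsets of the data. The idea is to choose the withheld points by looking at them. We preferentially delete the points that make the cross-validation estimate look good. An estimate that was too low by $\varepsilon$ is then unlikely to stay so for much more than $1/\varepsilon$ deletions. Stability is no longer needed for validity. It becomes one of several sufficient conditions for tightness.

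| Method | Valid for every algorithm | Points withheld for accuracy $\varepsilon$ | Accurate when |
|---|---|---|---|
| Hold-out, progressive validation | Yes | $\varepsilon^{-2}$ | Always |
| Uniform or a.s. support stability | No | 0 | The stability constant is known and small |
| Limit theorems for cross-validation | No | 0 | Stability holds, asymptotically |
| This paper | Yes | $\varepsilon^{-1}$ | Leave-one-out is accurate to $\varepsilon$ |

Table 1: Ways of bounding the risk, at fixed confidence.

Our contributions are as follows.

- In Section 3 we define *tilted cross-validation*. We prove that for every algorithm it bounds the risk of a randomized predictor, trained on all but at most $k$ points, with error term $2\log(1/\delta)/k$ (Theorem 3.3).
- In Section 4.1 we prove that the bound is tight whenever leave-one-out is accurate at the sample sizes visited (Theorem 4.2). This covers hypothesis stability and a.s. support stability.
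- In Section 4.2 we give a confidence interval for a deterministic algorithm trained on all the data. It uses $\sqrt m$ unlabelled inputs, and its length adapts to the unknown hypothesis stability (Theorem 4.4).
- In Section 4.3 we show that $\log(1/\delta)/k$ is optimal among black-box methods (Theorem 4.6).
- In Section 5 we bound the generalization error of a ReLU network with a Lipschitz loss by quantities measured in two runs of SGD (Theorem 5.1).

## 2 Related Work

Rogers & Wagner (1978) and Devroye & Wagner (1979) showed that leave-one-out has error $O(\sqrt{\beta+1/m})$ under what Kearns & Ron (1999) call hypothesis stability. Exponential bounds under uniform stability began with Bousquet & Elisseeff (2002). They were improved by Feldman & Vondrak (2018; 2019) and Bousquet et al. (2020), and made sharp by Nguyen-Cung & Nguyen (2026). Hardt et al. (2016) applied stability to SGD. Bayle et al. (2020) give asymptotic confidence intervals for cross-validation, and Lei (2025) surveys this theory. In all of these works validity depends on stability.

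Bounds computable from the sample are known for stable compression schemes (Hanneke & Kontorovich, 2021). Elmecker-Plakolm & Wicker (2026) study stability quantities that can be certified on a given sample. Gastpar et al. (2024) show that generalization bounds cannot be tight in all overparameterized settings, and Feldman et al. (2026) study when the probability of a data-dependent event can be estimated.

The closest works are those that need no assumption on the algorithm. Progressive validation (Blum et al., 1999) also certifies a random choice among $k$ models trained on nested subsets. It fixes the subsets in advance and has error of order $k^{-1/2}$. Kääriäinen (2005) transfers hold-out bounds to the full-data model by measuring disagreement on unlabelled inputs, and we use the same transfer. Under hypothesis stability that argument guarantees accuracy $k^{-1/2}+k\beta$, which is at best of order $\beta^{1/3}$. When $\beta$ is of order $1/m$, we improve the resulting $m^{-1/3}$ to $m^{-1/2}$.

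We borrow three further tools. Products of linear bets on a bounded mean appear in Waudby-Smith & Ramdas (2024). Correcting a weighted choice by the mean weight goes back to Rosenbluth & Rosenbluth (1955). Our lower bound uses a Poisson race, as in Li & El Gamal (2018).

## 3 Tilted Cross-Validation and Generalization

### 3.1 Terminology

The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from an unknown distribution $D$, with $z=(x,y)$ and $m\ge4$. For $I\subseteq[m]$ and a random string $r$, an algorithm returns a predictor $A_{I,r}$ that depends only on $I$, on $z_I=(z_i)_{i\in I}$ and on $r$. The loss $\ell$ takes values in $[0,1]$. All functions are assumed measurable. Write

$$h_I(z)=\mathrm E_r\,\ell(A_{I,r},z),\qquad R_I=\mathrm E_{z\sim D}\,h_I(z),\qquad \mathrm{CV}_I=\frac1{|I|}\sum_{i\in I}h_{I\setminus i}(z_i).$$

Thus $R_I$ is the risk and $\mathrm{CV}_I$ is the leave-one-out estimate. Fixing $r$ gives a deterministic algorithm, so our results also apply to a single seed. We write $J_t$ for a uniformly random subset of $[m]$ of size $m-t$, independent of $S$.

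Leave-one-out can be badly wrong. Let the labels be fair coins, and let the algorithm always predict the parity of its training labels. Its risk is $1/2$, but $\mathrm{CV}_{[m]}=0$ with probability $1/2$. A bound that is valid for every algorithm has to notice this.

### 3.2 Deleting the Well-Predicted Points

**Definition 3.1 (Tilted cross-validation).** Fix $1\le k<m$, $N\ge1$ and $\delta\in(0,1)$. Put $I_0=[m]$, and do the following for $t=1,\dots,k$.

1. Draw $j_1,\dots,j_N$ independently and uniformly from $I_{t-1}$. For each $a\le N$, train on $I_{t-1}\setminus j_a$ with a fresh random string, and let $\ell_a$ be the loss at $z_{j_a}$. Put $C_t=\frac1N\sum_a\ell_a$.
2. Choose $a$ with probability proportional to $2-\ell_a$. Put $i_t=j_a$ and $I_t=I_{t-1}\setminus i_t$.

Let $\pi$ be the distribution on $[k]$ with $\pi_t\propto1/(2-C_t)$. The output predictor draws $t\sim\pi$ and trains on $I_t$. Its risk and the reported bound are

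$$R_\pi=\sum_t\pi_tR_{I_t},\qquad U=\sum_t\pi_tC_t+\frac{2\log(1/\delta)}{k}.$$

The procedure makes $kN$ training runs, and we will take $N$ proportional to $k$. For $k\le\sqrt m$ this is $O(m)$ runs, as for ordinary leave-one-out.

### 3.3 A Bound for Every Algorithm

The set $I_t$ is chosen using the data, so $z_{I_t}$ is not an i.i.d. sample. The following identity measures the distortion exactly. Put $E_0=1$ and

$$E_t=\prod_{s=1}^t\frac{2-C_s}{2-R_{I_s}}.$$

**Lemma 3.2.** *Let $\varphi(I)\ge0$ depend only on $I$ and $z_I$. For $0\le t\le k$,*

$$\mathrm E[E_t\,\varphi(I_t)]=\mathrm E\,\varphi(J_t).$$

*Proof.* The case $t=0$ is trivial. Let $\mathcal F_t$ be generated by $S$ and the first $t$ rounds. In round $t$, candidate $a$ is chosen with probability $(2-\ell_a)/(N(2-C_t))$. The factor $2-C_t$ in $E_t$ cancels this denominator. Averaging over the candidates gives

$$\mathrm E[E_t\varphi(I_t)\mid\mathcal F_{t-1}]=E_{t-1}\,\varphi'(I_{t-1}),\qquad \varphi'(I)=\frac1{|I|}\sum_{i\in I}\frac{2-h_{I\setminus i}(z_i)}{2-R_{I\setminus i}}\,\varphi(I\setminus i).$$

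The function $\varphi'$ depends only on $I$ and $z_I$. By induction, the expectation equals $\mathrm E\varphi'(J_{t-1})$. In the $i$-th term of $\varphi'(I)$, only the numerator depends on $z_i$, and its mean over $z_i$ is the denominator. Hence $\mathrm E\varphi'(J_{t-1})=\mathrm E\varphi(J_t)$. □

**Theorem 3.3.** *For every algorithm, every distribution and all $k,N,\delta$ as in Definition 3.1, with probability at least $1-\delta$,*

$$R_\pi\le\sum_t\pi_tC_t+\frac{2\log(1/\delta)}k.$$

*Proof.* Put $Y_t=(C_t-R_{I_t})/(2-C_t)$ and $Z=\sum_t1/(2-C_t)\ge k/2$. Since $1+Y_t=(2-R_{I_t})/(2-C_t)$, we have

$$E_t=\prod_{s\le t}(1+Y_s)^{-1}\ge\exp\Big(-\sum_{s\le t}Y_s\Big),\qquad \sum_t\pi_tC_t-R_\pi=\frac1Z\sum_{t\le k}Y_t.\tag{1}$$

Lemma 3.2 with $\varphi=1$ gives $\mathrm EE_k=1$. By Markov's inequality, $-\sum_tY_t\le\log(1/\delta)$ with probability at least $1-\delta$. Divide by $Z$. □

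The theorem does not estimate a mean to better than $m^{-1/2}$. Deleting well-predicted points raises the later estimates $C_t$, so a very large $k$ gives a conservative bound. We next determine how large $k$ can be.

## 4 Tightness of Tilted Cross-Validation

### 4.1 Accurate Cross-Validation Suffices

**Definition 4.1.** The *leave-one-out error at depth $t$* is $\Delta_t=\mathrm{CV}_{J_t}-R_{J_t\setminus i}$, where $i$ is uniform in $J_t$.

This is the error of ordinary leave-one-out on an i.i.d. sample of size $m-t$. It involves no tilting, and $\mathrm E\Delta_t=0$.

**Theorem 4.2.** *Let $L=\log(1/\delta)$ and $0<\varepsilon\le1$.*

*(a) Suppose $\mathrm E|\Delta_t|\le\varepsilon$ for all $t<k$. There is an event $G$ of probability at least $1-3k/N-9k\varepsilon$ on which*

$$U\le R_\pi+\frac{2(1+L)}k.$$

*Moreover, for every real $\rho$,*

$$\mathrm E[\mathbf 1_G(R_\pi-\rho)_+]\le6\max_{t\le k}\mathrm E(R_{J_t}-\rho)_+.$$

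*(b) Suppose $k=\lceil(1+L)/\varepsilon\rceil<m$ and $\Pr(\Delta_t>\varepsilon)\le p$ for all $t<k$. Then $U\le R_\pi+4\varepsilon$ with probability at least $1-3k/N-41kp/\delta$.*

In part (a), take $k=\lfloor1/(180\varepsilon)\rfloor$ and $N=60k$, and use the trivial bound $U=1$ if $k=0$. The bound is then within $O(\varepsilon\log(e/\delta))$ of the risk with probability 0.9. The second inequality in (a) says that the certified predictor is about as good as one trained on an ordinary sample of nearly the same size.

Part (b) removes the logarithm when leave-one-out has light tails. We then lose only a factor of 4 against its error bar $\varepsilon$. In both parts, a wrong guess of $\varepsilon$ affects only tightness.

*Proof outline.* The hypothesis concerns i.i.d. samples, while the procedure visits distorted ones. By (1), the distortion is controlled by the accumulated error $\sum_sY_s$. While this sum is small, Lemma 3.2 transfers the hypothesis to the current sample, which keeps the next error small. We close the argument with a stopping time in Appendix A.

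Each of the following conditions implies the hypothesis of part (a). Define

$$d_x(I,I')=\sup_y|h_I(x,y)-h_{I'}(x,y)|.$$

For deterministic classifiers under the zero-one loss, $d_x$ indicates whether the two classifiers disagree at $x$.

**S1 (Hypothesis stability).** For all $t\le k$, $\mathrm E\,d_x(J_t,J_t\setminus i)\le\beta\le1$, where $i$ is uniform in $J_t$ and $x$ is a fresh input.

**S2 (A.s. support stability).** The function $h_I$ depends only on the multiset $z_I$. At each sample size from $m-k$ to $m-1$, replacing one point by an independent copy almost surely changes $h_I$ by at most $\beta$ on the support of $D$.

Condition S2 holds for algorithms that are symmetric in distribution and satisfy Definition 3.1 of Anonymous at these sizes.

**Lemma 4.3.** *Let $t<k\le m/2$. Under S1, $\mathrm E|\Delta_t|\le3\sqrt{\beta+1/m}$. Under S2, $\mathrm E|\Delta_t|\le3\beta+m^{-1/2}$.*

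These are versions of the second-moment bounds of Rogers & Wagner (1978) and Feldman & Vondrak (2018). We prove them in Appendix A. Under a.s. support stability, our bound is thus tight to order $\beta+m^{-1/2}$ at fixed confidence. It remains valid if that stability fails.

### 4.2 The Model Trained on All the Data

Let the algorithm be deterministic, so that $d_x$ can be evaluated from the trained models. Suppose we have $k$ fresh unlabelled inputs $x'_1,\dots,x'_k$. Run Definition 3.1 with $\delta/4$ in place of $\delta$, and put

$$\hat d=\frac1k\sum_{u=1}^k\sum_{t=1}^k\pi_t\,d_{x'_u}([m],I_t),\qquad U^+=U+2\hat d+\frac{2\log(4/\delta)}k.$$

Repeat the construction for the loss $1-\ell$, and let $U^-$ be one minus the result.

**Theorem 4.4.** *For every deterministic algorithm and every distribution,*

$$\Pr\big(U^-\le R_{[m]}\le U^+\big)\ge1-\delta.$$

*If also $k\le m/2$ and S1 holds, then with probability at least $1-6k/N-88k\sqrt{\beta+1/m}$,*

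$$U^+-U^-\le\frac{8\log(4/\delta)+6}k.$$

*Proof outline.* The disagreement with the full model is of order $k\beta$. We only need it up to a constant factor, so $k$ inputs determine it to additive order $1/k$. The proof is in Appendix A.

**Corollary 4.5.** *For deterministic algorithms, there is an interval computed from $\sqrt m$ unlabelled inputs and $O(m)$ training runs that contains $R_{[m]}$ with probability at least $1-\delta$. If S1 holds with $k=\lfloor\sqrt m\rfloor$, then with probability at least 0.9 its length is*

$$O\Big(\sqrt{\beta+1/m}\;\log\frac{\log m}\delta\Big).$$

*The construction does not use $\beta$.*

*Proof.* Apply Theorem 4.4 for each power of two $k\le\sqrt m$, with $N=120k$ and failure probability $\delta/\log_2(2m)$. Intersect the intervals with each other and with $[0,1]$. Coverage follows from a union bound. For the length, use the largest such $k$ with $1760\,k\sqrt{\beta+1/m}\le1$. If there is none, the claim is trivial. □

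### 4.3 A Matching Lower Bound

Consider binary classification with the zero-one loss, inputs uniform on $[M]$, and labels $y=\phi(x)$. A *black-box method* sees $S$, the input distribution and the classifiers $A_I$ for all $I\subseteq[m]$. It outputs a number $U$ and a distribution $\pi$ on sets of size at least $m-k$. It is *$\delta$-valid* if $\Pr(R_\pi>U)\le\delta$ for every $\phi$ and every deterministic algorithm.

**Theorem 4.6.** *Let $\delta<1/3$ and $1\le k<m$, and let $M$ be large enough in terms of $m,k,\delta$. For every $\delta$-valid black-box method, there are a labelling and an algorithm that returns one fixed classifier whenever $|I|\ge m-k$, such that with probability at least $1/2$,*

$$U\ge R_\pi+\frac15\min\Big\{1,\frac{\log(1/(3\delta))}k\Big\}.$$

For this algorithm $\mathrm E|\Delta_t|\le1/(2\sqrt{m-k})$ for all $t<k$. So even when leave-one-out is very accurate, the number of points withheld in Theorem 4.2(b) has the right order as $\varepsilon$ and $\delta$ become small.

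*Proof outline.* We build a second algorithm that merely overfits. With probability at least $3\delta$, no deletion of $k$ points changes its output, and it then looks exactly like a fixed classifier with lower risk. The proof is in Appendix B.

## 5 Neural Networks with ReLU Activation

### 5.1 A Bound from Two Runs of SGD

Theorem 3.3 applies to every network and training schedule. When many runs are too expensive, the same tilt can be applied once, using the training losses. We assume the following.

**N1.** The network is $x\mapsto W_H\sigma(\cdots\sigma(W_1x))$, with ReLU activation $\sigma$, arbitrary widths and $\|x\|\le1$.

**N2.** The loss takes values in $[0,1]$ and is 1-Lipschitz in the output of the network.

**N3.** SGD performs $w_{t+1}=w_t-\alpha_tg_t$, where $g_t$ is the backpropagated gradient at $w_t$ on example $j_t$. The initialization, the step sizes and the order of the examples are independent of $S$.

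Train once, obtaining weights $w$ with loss function $h$, risk $R$ and training error $R_e$. Draw a set $K$ of $k$ indices without replacement, each time with probability proportional to $2-h(z_i)$. Train again with the same random choices, skipping the steps with $j_t\in K$, to obtain $w'$.

From the two runs we read off three quantities.

- $L_g=\sqrt H\,B^{H-1}$, where $B$ is the largest spectral norm of a layer of $w$ or $w'$.
- $P=\sum_t\alpha_t\|g_t\|$, the path length of the first run.
- $\Gamma$, the product of $\max\{1,\|w_{t+1}-w'_{t+1}\|/\|w_t-w'_t\|\}$ over the steps performed by both runs, with $0/0=1$.

**Theorem 5.1.** *Under N1–N3, with probability at least $1-\delta$,*

$$R-R_e\le3L_g\|w-w'\|+\frac km+\frac{2\log(1/\delta)}k.$$

*For $k=\lfloor\sqrt m\rfloor$ and any $\eta>0$, with probability at least $1-\delta-\eta$,*

$$R-R_e\le\frac{12L_g\Gamma P/\eta+1+4\log(1/\delta)}{\sqrt m}.$$

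The proof is in Appendix C. The second bound has the form sought by Anonymous, in which small training gradients and a small test Lipschitz constant give generalization. The smoothness hypothesis is replaced by the measured expansion $\Gamma$, which includes the effect of every switched ReLU gate. The learning rate and the number of epochs are unrestricted.

### 5.2 Discussion on the Applicability of the Results

- *Random labels.* With random binary labels and the zero-one loss, every predictor has risk $1/2$. Theorem 3.3 then gives $U\ge1/2$ with probability $1-\delta$.
- *Memorization.* Definition 3.1 never evaluates a model on its own training points. It can therefore be tight for a model that interpolates noisy data.
- *What is not proved.* We do not prove that leave-one-out is accurate for ReLU networks, or that $\Gamma$ is small. If either fails, the corresponding bound may be loose, but it stays valid.

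## 6 Conclusion

For bounded losses, the accuracy of cross-validation can be turned into a risk bound whose validity assumes nothing about the algorithm. Choosing the withheld points by their leave-one-out losses reduces their number from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and no black-box method can do with fewer. It remains open whether fewer than $\varepsilon^{-2}$ training runs suffice under the same hypothesis. It is also open whether the interval for the full-data model can reach length $\beta+m^{-1/2}$ under uniform stability.

## References

Anonymous. Data-dependent generalization bounds for neural networks with ReLU. Manuscript under review.

P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.

A. Blum, A. Kalai and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

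O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

S. Chatterjee and P. Zielinski. On the generalization mystery in deep learning. arXiv:2203.10036, 2022.

L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.

L. Elmecker-Plakolm and M. Wicker. Certification-enhanced generalization bounds. arXiv:2610.06238, 2026.

V. Feldman, S. Kale, V. Raman, K. Talwar and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

V. Feldman and J. Vondrak. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

V. Feldman and J. Vondrak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

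M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*, 2021.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

B. Kim and R. F. Barber. Black-box tests for algorithmic stability. *Information and Inference*, 2023.

J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

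T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.

M. Rosenbluth and A. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *J. Chem. Phys.*, 1955.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## A Tightness Proved

**Proof of Theorem 4.2.** Fix $b>0$. Let $\tau$ be the first $t\le k$ with $\sum_{s\le t}Y_s>b$, and put $\tau=\infty$ if there is none. Let $G=\{\tau=\infty\}$. By (1) and $Z\ge k/2$,

$$U-R_\pi\le\frac{2(b+L)}k\quad\text{on }G.\tag{2}$$

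*Transfer to i.i.d. samples.* Let $\chi(I,i)\ge0$ depend only on $I$, $i$ and $z_I$. Each candidate is chosen with probability at most $2/N$, so $\Pr(i_t=i\mid\mathcal F_{t-1})\le2/|I_{t-1}|$. The event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$, and on it $E_{t-1}\ge e^{-b}$ by (1). Apply Lemma 3.2 to $\varphi(I)=|I|^{-1}\sum_{i\in I}\chi(I,i)$. This gives

$$\mathrm E[\mathbf 1\{t\le\tau\}\,\chi(I_{t-1},i_t)]\le2e^b\,\mathrm E\,\chi(J_{t-1},i),\tag{3}$$

where $i$ is uniform in $J_{t-1}$.

*Sampling error.* Put $\xi_t=C_t-\mathrm{CV}_{I_{t-1}}$ and $V_t=\mathrm{CV}_{I_{t-1}}-R_{I_t}$. All denominators below are at least 1, so

$$Y_t=\frac{\xi_t}{2-\mathrm{CV}_{I_{t-1}}}+\frac{\xi_t^2}{(2-C_t)(2-\mathrm{CV}_{I_{t-1}})}+\frac{V_t}{2-C_t}\le\frac{\xi_t}{2-\mathrm{CV}_{I_{t-1}}}+\xi_t^2+(V_t)_+.$$

Given $\mathcal F_{t-1}$, the variable $\xi_t$ has mean zero and variance at most $1/(4N)$. The first terms on the right are therefore martingale differences. By Kolmogorov's maximal inequality, one of their partial sums exceeds $1/3$ with probability at most $9k/(4N)$. By Markov's inequality, $\sum_t\xi_t^2>1/3$ with probability at most $3k/(4N)$. Hence

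$$\Pr(G^c)\le\frac{3k}N+\Pr\Big(\sum_{t\le\min(\tau,k)}(V_t)_+>b-\frac23\Big).\tag{4}$$

*Part (a).* Take $b=1$. Since $\mathrm E\Delta_t=0$, we have $\mathrm E(\Delta_t)_+\le\varepsilon/2$. By (3), the sum in (4) has mean at most $ek\varepsilon$. The last probability in (4) is thus at most $3ek\varepsilon\le9k\varepsilon$, and (2) gives the first claim.

On $G$ we have $E_t\ge1/e$ for all $t\le k$. Also $\pi_t\le2/k$. Convexity and Lemma 3.2 give

$$\mathrm E[\mathbf 1_G(R_\pi-\rho)_+]\le\frac{2e}k\sum_{t}\mathrm E[E_t(R_{I_t}-\rho)_+]=\frac{2e}k\sum_t\mathrm E(R_{J_t}-\rho)_+,$$

which is the second claim.

*Part (b).* Take $b=k\varepsilon+1\le L+3$. If the sum in (4) exceeds $b-2/3$, then $V_t>\varepsilon$ for some $t\le\min(\tau,k)$. By (3), this has probability at most $2e^bkp\le41kp/\delta$. Finally, (2) is at most $2\varepsilon+2(1+L)/k\le4\varepsilon$. □

**Proof of Lemma 4.3.** Let $I=J_t$ and $n=|I|\ge m/2$. Put $q_j=h_{I\setminus j}(z_j)-R_{I\setminus j}$ and $\bar q=\frac1n\sum_{j\in I}q_j$. Then

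$$\Delta_t=\bar q+\frac1n\sum_{j\in I}(R_{I\setminus j}-R_{I\setminus i}).\tag{5}$$

Each $q_j$ has mean zero over $z_j$, and $\mathrm Eq_j^2\le1/4$. For $j\ne l$, let $q_j^l$ be any bounded variable that does not depend on $z_l$ and has mean zero over $z_j$. Given $I$, the products $q_j^lq_l$, $q_jq_l^j$ and $q_j^lq_l^j$ all have mean zero. Hence $\mathrm Eq_jq_l=\mathrm E(q_j-q_j^l)(q_l-q_l^j)$, and

$$\mathrm E\bar q^2\le\frac1{2m}+\mathrm E(q_j-q_j^l)^2,\tag{6}$$

where $(j,l)$ is now a uniform pair of distinct elements of $I$.

Under S1, take $q_j^l=h_{I\setminus\{j,l\}}(z_j)-R_{I\setminus\{j,l\}}$. The last term of (6) is an expected variance over $z_j$, so it is at most $\mathrm E\,d_x(I\setminus j,I\setminus\{j,l\})^2\le\beta$. Comparing each risk with $R_I$ bounds the mean absolute value of the last term of (5) by $2\beta$. So $\mathrm E|\Delta_t|\le\sqrt{\beta+1/m}+2\beta\le3\sqrt{\beta+1/m}$.

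Under S2, take $q_j^l=\mathrm E_{z_l}q_j$. Then $|q_j-q_j^l|\le2\beta$ almost surely. For $j\ne i$, the samples indexed by $I\setminus j$ and $I\setminus i$ differ by one replacement, so the last term of (5) is at most $\beta$ in absolute value. So $\mathrm E|\Delta_t|\le m^{-1/2}+3\beta$. □

**Proof of Theorem 4.4.** Put $L=\log(4/\delta)$ and $\mu=\mathrm E_x\sum_t\pi_td_x([m],I_t)$. Then $|R_{[m]}-R_\pi|\le\mu$.

*Coverage.* Given $\mathcal F_k$, the variable $\hat d$ is an average of $k$ independent variables in $[0,1]$ with mean $\mu$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\mathrm E[e^{-k\hat d}\mid\mathcal F_k]\le e^{-k\mu/2}$. Thus $\mu\le2\hat d+2L/k$ except with probability $\delta/4$. Together with Theorem 3.3, this gives $R_{[m]}\le U^+$ except with probability $\delta/2$. The same argument for $1-\ell$ handles $U^-$.

*Length.* Put $\gamma=\sqrt{\beta+1/m}$. We may assume $k\gamma\le1$, since the claim is otherwise empty. Take $b=1$ and $G$ as in the proof of Theorem 4.2. By Lemma 4.3, $\Pr(G^c)\le3k/N+27k\gamma$.

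The triangle inequality gives $\mu\le\sum_t\mathrm E_xd_x(I_{t-1},I_t)$. By (3) and S1,

$$\mathrm E[\mathbf 1_G(\mu+2\hat d)]=3\,\mathrm E[\mathbf 1_G\,\mu]\le6ek\beta\le17k\beta.$$

So $G\cap\{\mu+2\hat d>1/k\}$ has probability at most $17k^2\beta\le17k\gamma$. By (2), except with probability $3k/N+44k\gamma$,

$$U^+-R_{[m]}\le(U-R_\pi)+\mu+2\hat d+\frac{2L}k\le\frac{4L+3}k.$$

Condition S1 is unchanged when $\ell$ is replaced by $1-\ell$. The same bound therefore holds for $R_{[m]}-U^-$, and we add the two. □

## B The Lower Bound Proved

**Proof of Theorem 4.6.** Put $\lambda=\min\{1,\log(1/(3\delta))/k\}$ and $p=1/(1+e^\lambda)$. Then $e^{-\lambda k}\ge3\delta$ and

$$\tfrac12-p=\tfrac12\tanh(\lambda/2)\ge0.23\lambda.$$

We describe two random instances. In both, the labelling $\phi$ is uniform on $\{0,1\}^M$, and the algorithm returns the zero classifier when $|I|<m-k$. Validity holds for every fixed instance, so it also holds on average. All $o(1)$ terms refer to $M\to\infty$ and do not depend on the method.

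*Instance 0.* Obtain $c$ from $\phi$ by flipping each value independently with probability $p$. The algorithm returns $c$ whenever $|I|\ge m-k$. The risk of $c$ tends to $p$ in probability.

*Instance 1.* Independently of $\phi$, draw a rate-one Poisson process $(T_j)$ on $(0,\infty)$, marked by independent uniform classifiers $c_j$. When $|I|\ge m-k$, the algorithm returns the $c_j$ minimizing

$$T_j\exp(\lambda\,\mathrm{err}_I(c_j)),$$

where $\mathrm{err}_I$ counts the mistakes on $z_I$.

In Instance 1, condition on $\phi$ and $S$. Suppose that the sampled inputs are distinct, which has probability $1-o(1)$. By the mapping theorem, the pairs $(T_je^{\lambda\,\mathrm{err}_{[m]}(c_j)},c_j)$ form a Poisson process with intensity $ds\otimes e^{-\lambda\,\mathrm{err}_{[m]}(c)}\,\mathrm{Unif}(dc)$. The ordered scores $s_1<s_2<\cdots$ thus form a homogeneous Poisson process, and their marks are i.i.d. and independent of the scores.

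Let $c$ be the mark of $s_1$. It errs on each sample point independently with probability $p$, and its other values are independent fair bits. Its risk therefore tends to $1/2$ in probability.

The ratio $s_1/s_2$ is uniform on $(0,1)$. Hence the event $F=\{s_1<e^{-\lambda k}s_2\}$ has probability $e^{-\lambda k}\ge3\delta$ and is independent of $(\phi,S,c)$. Deleting at most $k$ points multiplies every score by a factor in $[e^{-\lambda k},1]$. On $F$, the algorithm therefore returns $c$ for all $|I|\ge m-k$.

Given distinct inputs, $(S,c)$ has the same law in both instances. The labels are fair bits, $c$ flips each of them with probability $p$, and $c$ is uniform elsewhere. Conditionally on $F$, what the method sees in Instance 1 is thus within total variation distance $o(1)$ of what it sees in Instance 0.

Let $u=p+0.22\lambda<1/2$. Validity in Instance 1 gives

$$\delta\ge3\delta\,\big(\Pr\nolimits_0(U\le u)-o(1)\big).$$

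So $U>u$ with probability at least $2/3-o(1)$ in Instance 0. There, $R_\pi\le p+0.02\lambda$ with probability $1-o(1)$. For large $M$ we obtain $U\ge R_\pi+\lambda/5$ with probability at least $1/2$. Some fixed pair $(\phi,c)$ achieves this probability. □

## C Neural Networks: Proofs

**Proof of Theorem 5.1.** Condition on the random choices of SGD. Let $h'$ and $R'$ be the loss function and the risk of $w'$. Let $i_1,\dots,i_k$ be the elements of $K$ in the order drawn. Let $a_s$ be the mean of $2-h(z_i)$ over the indices available at draw $s$, and put

$$Q=\prod_{s=1}^k\frac{a_s}{2-h(z_{i_s})}\cdot\prod_{s=1}^k\frac{2-h'(z_{i_s})}{2-R'}.$$

The first product is the likelihood ratio of uniform sampling without replacement to our sampling. For a fixed $K$, the function $h'$ is independent of $z_K$, so the second product has mean 1. Hence $\mathrm EQ=1$, and $\log Q\le\log(1/\delta)$ with probability at least $1-\delta$.

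Removing $s-1$ of $m$ numbers in $[1,2]$ changes their mean by at most $(s-1)/m$. The logarithm is 1-Lipschitz on $[1,2]$. Therefore

$$\log Q\ge k\log\frac{2-R_e}{2-R'}-\frac{k^2}{2m}-k\|h-h'\|_\infty.$$

If $R'\ge R_e$, the logarithm on the right is at least $(R'-R_e)/2$. In either case, with probability at least $1-\delta$,

$$R'-R_e\le2\|h-h'\|_\infty+\frac km+\frac{2\log(1/\delta)}k.$$

Exchanging the layers of the two networks one at a time gives

$$\|h-h'\|_\infty\le B^{H-1}\sum_l\|W_l-W'_l\|_F\le L_g\|w-w'\|.$$

Since $R\le R'+\|h-h'\|_\infty$, the first claim follows.

A skipped step increases the distance between the runs by at most $\alpha_t\|g_t\|$. Every other step multiplies it by at most the corresponding factor of $\Gamma$. Hence $\|w-w'\|\le\Gamma P_K$, where $P_K=\sum_{t:j_t\in K}\alpha_t\|g_t\|$.

For $k\le m/2$, each draw selects a given index with probability at most $4/m$. So $\mathrm E[P_K\mid S]\le4kP/m$, and $P_K\le4kP/(\eta m)$ except with probability $\eta$. Substituting $k=\lfloor\sqrt m\rfloor\ge\sqrt m/2$ gives the second claim. □
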